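# Collaborative online ranking with a shared score and personal noise: the computational value of one repeated rating

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who agree on the order of items may still see different items, use different rating scales and rate with different amounts of noise. We ask whether an efficient learner can serve each such user with as few ratings as if their common order were known. In our model, tasks share a linear score of norm at most $L$. Each task has its own instances in the unit ball, presented in random order, and its own unknown monotone response with a 1-Lipschitz mean. A task learned alone needs $\Omega(L^2)$ ratings in the worst case.

We show that if every task rates one instance twice, a perceptron-like algorithm reaches error $\varepsilon$ with $O(\varepsilon^{-3})$ ratings per task, given $L^2\,\mathrm{poly}(1/\varepsilon)$ tasks. This cost per task is optimal even when the score is known. Without the repeated rating, exhaustive search attains the same cost, and an efficient algorithm attains $O(\sqrt L\,\varepsilon^{-3})$. However, every statistical query learner of polynomial complexity then needs $L^{\delta}$ ratings per task to reach a small constant error, where $\delta>0$ depends on the polynomial.

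**Keywords** Ordinal regression · Multitask learning · Single-index models · Statistical queries

## 1 Introduction

Rating prediction assigns each item one of several ordered labels. A standard model computes a linear score and compares it with thresholds [10]. When there are many users, most supply too few ratings to determine a score of their own. Pooling their ratings is also unsafe, since three stars from one user may mean the same as five from another.

Li et al. [19] address this difficulty with online algorithms that combine a global model with personal ones. In their synthetic experiment, tasks share a score and differ in the mean and variance of their noise. Their theorem bounds regret in a surrogate loss. It does not say how many ratings a user must give before the predictions approach the best possible ones.

We study that question for a shared score, allowing arbitrary personal instances and nonparametric personal noise. Ideally, the cost of learning the score would be spread over the population, and each user would pay only for their own scale. We show that this ideal can be reached efficiently if each user rates one item a second time. We also show that polynomial statistical query (SQ) learners cannot reach it from the ordinary ratings alone.

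The table summarizes the results. The parameter $L$ plays the role of an inverse margin. All entries refer to the model of Sect. 3, and the upper bounds assume polynomially many tasks.

| Learner | Repeated ratings per task | Ratings per task |
|---|---|---|
| No collaboration | 0 or 1 | $\Omega(L^2)$ at constant error |
| Efficient | 0 | $O(\sqrt L\,\varepsilon^{-3})$ |
| **Efficient** | **1** | $O(\varepsilon^{-3})$, optimal |
| Unlimited computation | 0 | $O(\varepsilon^{-3})$, optimal |
| **Polynomial SQ** | **0** | at least $L^{\delta}$ at constant error |

Section 2 reviews related work and Sect. 3 defines the problem. Section 4 presents the algorithms, Sect. 5 gives the lower bounds, and Sect. 6 concludes. All proofs are in Appendix A.

## 2 Related work

For one task, our model is a monotone single-index model. The Isotron of Kalai and Sastry [16], refined by Kakade et al. [15], learns it by alternating isotonic regression with perceptron steps. Its analysis needs a number of examples polynomial in $L$ for each response function. We borrow inequality (1) below and the use of isotonic residuals from this work.

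A common index with individual monotone responses is also studied in panel econometrics. Rank correlation estimators [1,14] eliminate the individual effects but require nonconvex optimization. Aliakbarpour et al. [2] prove distribution-free bounds for shared linear representations with very few examples per task, using empirical risk minimization. Theorem 3 applies these known ideas and serves only as a benchmark. Efficient methods for shared representations typically assume linear responses and well-conditioned instances [20].

Bairaktari et al. [4] obtain a computational separation for multitask learning with a specially constructed class. Our separation, which is restricted to SQ learners, arises with one shared linear feature and monotone responses.

Dividing an update by the current margin is a technique from learning with Massart noise [8,13]. We apply it to neighbors in a sorted list, where it makes a sum telescope. Our lower bound uses the Fourier method of Blum et al. [6] and Daniely's idea of interpolating a periodic function on the typical range of a sum [11]. Hiding the exceptional points inside permissible noise follows the spirit of [12]. The new ingredient is a cancellation across all ratings of a task at once, Eq. (8).

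Re-rating has been used empirically to denoise recommender data [3], and aggregated labels can make surrogate losses consistent [9]. We use the repeated rating for a different purpose, to obtain an unbiased update.

## 3 Problem setting

There are $N$ tasks and an unknown vector $\mathbf w\in\mathbb R^d$ with $\|\mathbf w\|\le L$, where $L\ge1$ is known. Task $i$ has an arbitrary list of $T$ instances in the unit ball. The lists are shuffled independently and uniformly. This includes independent sampling from task-specific distributions. In round $t$, the learner sees the next instance of every task, makes its predictions, and receives the ratings.

Ratings lie in $\{1,\dots,k\}$ and are independent given the instances. For task $i$,
$$\Pr(y>r\mid \mathbf x)=u^i_r(\mathbf w\cdot\mathbf x),\qquad r=1,\dots,k-1 .$$
The functions $u^i_r$ are unknown and nondecreasing, and their average over $r$ is 1-Lipschitz. Personal thresholds with margin $\gamma$ fit this model with $L=O(1/\gamma)$. So do personal thresholds with personal Gaussian noise of standard deviation at least $\gamma$.

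The normalized rating is $z=(y-1)/(k-1)$. Suppressing the task index, write $\mu(\mathbf x)$ for its mean. The assumptions give
$$(\mu(\mathbf x')-\mu(\mathbf x))\;\mathbf w\cdot(\mathbf x'-\mathbf x)\ \ge\ (\mu(\mathbf x')-\mu(\mathbf x))^2, \tag{1}$$
$$\frac1{k-1}\sum_r|u_r(\mathbf w\cdot\mathbf x')-u_r(\mathbf w\cdot\mathbf x)|=|\mu(\mathbf x')-\mu(\mathbf x)|. \tag{2}$$

The learner forecasts $\Pr(y>r)$ by numbers $p^i_{t,r}$ that are nonincreasing in $r$. Its error in round $t$ is
$$\mathrm{err}_t=\frac1{N(k-1)}\sum_{i,r}\mathbb E\,\big|p^i_{t,r}-u^i_r(\mathbf w\cdot\mathbf x^i_t)\big| .$$
This also controls the rank loss $|\hat y-y|=\sum_r|\mathbf 1[\hat y>r]-\mathbf 1[y>r]|$. If we predict the median of the forecast, the expected rank loss per task exceeds the Bayes-optimal value by at most $2(k-1)\,\mathrm{err}_t$.

In the setting *with one repeated rating*, each task also gives a second, conditionally independent rating of its first instance.

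## 4 Collaborative online ranking

Throughout, $C$ denotes an absolute constant, and $m\ge2$ is the number of rounds used to learn the score.

### 4.1 Basic collaborative ranking

After $m$ rounds, Algorithm 1 passes a weight vector through the tasks. Each task sorts its instances by the current score and updates the vector using neighboring pairs. Algorithm 2 then forecasts from the task's own ratings.

> **ALGORITHM 1: Learning the shared score**
>
> **Input:** $m$, $L$, a floor $\tau$, a bound $G$, and a rule for the coefficients $c_j$.
>
> Set $\mathbf v_1=\mathbf 0$ and $\eta=L/(G\sqrt N)$. For $i=1,\dots,N$:
>
> 1. Sort the first $m$ instances of task $i$ by increasing $\mathbf v_i\cdot\mathbf x$, breaking ties at random. Call them $\mathbf x_1,\dots,\mathbf x_m$, with normalized ratings $z_1,\dots,z_m$.
> 2. For $j<m$, set $s_j=\max\{\mathbf v_i\cdot(\mathbf x_{j+1}-\mathbf x_j),\tau\}$ and $\mathbf d_j=(\mathbf x_{j+1}-\mathbf x_j)/s_j$.
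> 3. Set $\mathbf g_i=\sum_{j<m}c_j\mathbf d_j$.
> 4. Let $\mathbf v_{i+1}$ be the projection of $\mathbf v_i+\eta\mathbf g_i$ onto the ball of radius $L$.

> **ALGORITHM 2: Forecasting for task $i$ in round $t>m$**
>
> **Input:** $\mathbf v_i$ and an integer $h$ with $2\le h\le m$.
>
> 1. Sort the task's instances from rounds $t-m+1,\dots,t$ by $\mathbf v_i\cdot\mathbf x$, breaking ties at random.
> 2. Cut the positions $1,\dots,m$ into fixed consecutive blocks with sizes between $h$ and $2h$.
> 3. Let $p^i_{t,r}$ be the fraction of the other instances in the current instance's block that were rated above $r$.

The basic rule is
$$c_j=z_{j+1}-z_j,\qquad \tau=1/m,\qquad G=2m^2. \tag{3}$$

**Theorem 1** *In the model of Sect. 3, without repeated ratings, suppose $N\ge L^2m^4$. With rule (3) and $h=\max\{2,\lceil(m/\sqrt L)^{2/3}\rceil\}$, every round $t>m$ satisfies*
$$\mathrm{err}_t\le C\,(\sqrt L/m)^{1/3}.$$

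**Remark** At constant error, the cost per task is the fourth root of the $\Omega(L^2)$ cost of learning alone (Proposition 4).

### 4.2 Collaborative ranking with one repeated rating

The basic rule weights all neighboring pairs equally. We would prefer to emphasize the places where the current order contradicts the ratings. However, weights computed from the ratings are correlated with the differences $z_{j+1}-z_j$. The resulting bias is multiplied by gaps in the true score, which can be of order $L$. One repeated rating removes this bias.

Let $\hat{\mathbf z}$ be the isotonic regression of $\mathbf z=(z_1,\dots,z_m)$, that is, its Euclidean projection onto the nondecreasing vectors. Let $J$ be the sorted position of the instance that was rated twice, and let $z'$ be its second normalized rating. Define
$$R_j=\sum_{l\le j}(z_l-\hat z_l),\qquad \tilde z_j=m\,z'\,\mathbf 1[j=J],$$
and use the rule
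$$c_j=R_j(\tilde z_{j+1}-\tilde z_j),\qquad \tau=1/m^2,\qquad G=4m^4. \tag{4}$$

**Theorem 2** *In the model of Sect. 3, with one repeated rating, suppose $N\ge L^2m^8$. With rule (4) and $h=\lceil m^{2/3}\rceil$, every round $t>m$ satisfies*
$$\mathrm{err}_t\le C\,m^{-1/3}.$$

**Remark** The error bound does not depend on $d$, $L$ or $k$. Under either rule, Algorithm 1 takes $O(md+m\log m)$ arithmetic operations per task. The same repeated rating can be reused for every $m$. If $N\ge L^2T^8$, rerunning the algorithm at $m=2,4,8,\dots$ therefore gives $\sum_{t\le T}\mathrm{err}_t=O(T^{2/3})$.

### 4.3 Collaborative ranking with unlimited computation

The repeated rating is not needed for statistical reasons. Let $\psi$ clip its argument to $[-1,1]$. Using only the first two rounds, let $\hat{\mathbf v}$ maximize the nonconcave objective
$$S(\mathbf v)=\frac1N\sum_i (z^i_2-z^i_1)\,\psi\big(m^2\,\mathbf v\cdot(\mathbf x^i_2-\mathbf x^i_1)\big)\qquad\text{over }\|\mathbf v\|\le L .$$

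**Theorem 3** *In the model of Sect. 3, without repeated ratings, suppose $N\ge L^2m^8$. Algorithm 2 with $\mathbf v_i=\hat{\mathbf v}$ and $h=\lceil m^{2/3}\rceil$ satisfies $\mathrm{err}_t\le Cm^{-1/3}$ for every $t\ge m+2$.*

## 5 Lower bounds

### 5.1 Statistical limits

Two standard arguments show that Theorem 2 is optimal in its cost per task and, at fixed small error, in its total number of ratings.

**Proposition 4** *Let $k=2$ and allow one repeated rating per task. Every learner satisfies the following bounds in the worst case.*

1. *If $d\ge L^2$ and at most $\lfloor L^2\rfloor/2$ ratings have been received in total before round $t$, then $\mathrm{err}_t\ge1/4$.*
2. *For every $N$, even if $\mathbf w$ is known, $\mathrm{err}_{m+1}\ge m^{-1/3}/24$.*

### 5.2 Computational limits without a repeated rating

We apply the SQ model [17] to whole tasks. Tasks are drawn from a *population*, meaning a distribution over tasks that satisfy Sect. 3 with a common $\mathbf w$. A task's *record* consists of its first $m$ instances and their ratings.

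A query is any function from records to $[-1,1]$. An oracle returns its population mean up to an adversarial error of at most $\alpha$. After $q$ adaptive queries, the learner outputs a rule that predicts a fresh task's next rating from its record and its next instance. Neither the queries nor the rule need be efficiently computable.

The rule's *excess error* is its mistake probability minus that of the best predictor that knows $\mathbf w$ and the task. For $k=2$, this is the excess rank loss.

The model describes methods that update a shared state through approximate averages over tasks. The global updates in [19] have this form.

**Theorem 5** *Let $\rho\ge2$ be an integer, let $\Lambda=\ln(11\rho)$, and suppose*
$$50(m+1)\le L^{1/(448\rho\Lambda)},\qquad q/\alpha^2\le L^{\rho/(30\Lambda)} .$$
*For every possibly randomized SQ learner without repeated ratings, there are a population with $k=2$ and $d\le L$, and a valid oracle, on which its expected excess error exceeds $1/10$.*

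**Remark** Fix $A$ and choose $\rho$ with $\rho/(30\Lambda)\ge3A$. For large $L$, a learner making $L^A$ queries of tolerance $L^{-A}$ then needs $m\ge L^{\delta}$, where $\delta=\delta(A)>0$. For constant $m$, the theorem requires $q/\alpha^2\ge L^{\Omega(\log L/(\log\log L)^2)}$.

In contrast, once records include the repeated rating, Theorem 2 has an implementation with $q,1/\alpha\le\mathrm{poly}(d,L,m)$ (Appendix A.3). The separation therefore holds within a single model of computation.

## 6 Conclusions

For sufficiently many tasks with a shared score and monotone Lipschitz responses, one repeated rating lets an efficient learner match the rate attainable with the score known. Without it, polynomial SQ learners need polynomially many ratings per task, although a constant number suffices statistically at constant error.

Several questions remain. The efficient cost without repetition is only located between $L^{\delta}$ and $\sqrt L$. Theorem 5 does not cover algorithms outside the SQ model, and such algorithms can be faster on parity-like problems [7]. Its lists contain no duplicates, and we do not prove it for sampling with replacement. Finally, we have not optimized the powers of $m$ in the required number of tasks.

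## A Appendix

For a sorted list of one task's instances, write $\mu_j=\mu(\mathbf x_j)$ and $\delta_j=\mu_{j+1}-\mu_j$. For $\boldsymbol\pi\in\mathbb R^m$, let $\mathrm{TV}(\boldsymbol\pi)=\sum_j|\pi_{j+1}-\pi_j|$. The symbol $\overline{\mathbb E}$ denotes expectation averaged over the $N$ tasks.

### A.1 Two lemmas

**Lemma 6** *Suppose that, given $\mathbf v_i$, the $m$ instances used by Algorithm 2 are exchangeable and their ratings still follow the model. Let $\boldsymbol\mu$ be their sorted vector of means. Then*
$$\mathrm{err}_t\le \frac1{\sqrt h}+\frac2m\,\overline{\mathbb E}\min_{\boldsymbol\pi}\big\{\|\boldsymbol\mu-\boldsymbol\pi\|_1+h\,\mathrm{TV}(\boldsymbol\pi)\big\}.$$

*Proof* Condition on $\mathbf v_i$ and the sorted instances. The position $j$ of the current instance is uniform. Each forecast averages at least $h-1$ independent indicators, so its standard deviation is at most $1/(2\sqrt{h-1})\le1/\sqrt h$.

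By (2), the absolute bias averaged over $r$ is at most the mean of $|\mu_j-\mu_l|$ over the other positions $l$ in the block. Bound this difference by $|\mu_j-\pi_j|+|\pi_j-\pi_l|+|\pi_l-\mu_l|$ and sum over $j$. The outer terms contribute $2\|\boldsymbol\mu-\boldsymbol\pi\|_1$. The middle term contributes at most $2h\,\mathrm{TV}(\boldsymbol\pi)$. ∎

In Algorithm 1, $\mathbf v_i$ depends only on earlier tasks. Lemma 6 therefore applies. Moreover, its vector $\boldsymbol\mu$ has the same distribution as the sorted mean vector of the first $m$ rounds, so we may analyze the latter.

**Lemma 7** *In Algorithm 1,*
$$\delta_j\,\mathbf d_j\cdot(\mathbf w-\mathbf v_i)\ \ge\ \frac{\delta_j^2}{2s_j}-\delta_j-\frac\tau2 . \tag{5}$$
*If $\|\mathbf g_i\|\le G$ always, then*
$$\overline{\mathbb E}\;\mathbf g_i\cdot(\mathbf w-\mathbf v_i)\le LG/\sqrt N. \tag{6}$$

*Proof* By (1), $\delta_j\,\mathbf d_j\cdot\mathbf w\ge\delta_j^2/s_j$. If $s_j>\tau$, then $\mathbf d_j\cdot\mathbf v_i=1$ and (5) follows. Otherwise $s_j=\tau$ and $\mathbf d_j\cdot\mathbf v_i\in[0,1]$, so
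$$\delta_j\,\mathbf d_j\cdot\mathbf v_i\le\delta_j+|\delta_j|\le\delta_j+\frac{\delta_j^2}{2\tau}+\frac\tau2 .$$
This proves (5).

Inequality (6) is the usual bound for online gradient steps [22]. Projection does not increase the distance to $\mathbf w$, so
$$2\eta\,\mathbf g_i\cdot(\mathbf w-\mathbf v_i)\le\|\mathbf w-\mathbf v_i\|^2-\|\mathbf w-\mathbf v_{i+1}\|^2+\eta^2G^2 .$$
Sum over $i$ and substitute the value of $\eta$. ∎

### A.2 Proof of Theorem 1

Since $\|\mathbf d_j\|\le2/\tau$, rule (3) gives $\|\mathbf g_i\|\le G$. The right side of (6) is at most 2.

Given $\mathbf v_i$ and the sorted instances, $c_j$ has mean $\delta_j$. We also have $\sum_j\delta_j\le1$ and $\sum_js_j\le2L+m\tau\le3L$. Summing (5) and applying Cauchy–Schwarz yields
$$2\ \ge\ \overline{\mathbb E}\sum_j\frac{\delta_j^2}{2s_j}-\frac32\ \ge\ \frac{\overline{\mathbb E}\,\mathrm{TV}(\boldsymbol\mu)^2}{6L}-\frac32 .$$
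Thus $\overline{\mathbb E}\,\mathrm{TV}(\boldsymbol\mu)\le\sqrt{21L}$. Lemma 6 with $\boldsymbol\pi=\boldsymbol\mu$ gives
$$\mathrm{err}_t\le h^{-1/2}+2h\sqrt{21L}/m .$$
This proves the theorem for $m\ge\sqrt L$. For smaller $m$, use $\mathrm{err}_t\le1$. ∎

### A.3 Proof of Theorem 2

We need a standard type of estimate for isotonic regression with possibly nonmonotone means; compare [5].

**Lemma 8** *Let $z_1,\dots,z_m\in[0,1]$ be independent, with arbitrary mean vector $\boldsymbol\mu$. Then $\mathbb E\langle\mathbf z-\boldsymbol\mu,\hat{\mathbf z}-\boldsymbol\mu\rangle\le Cm^{1/3}$.*

*Proof* Put $\boldsymbol\xi=\mathbf z-\boldsymbol\mu$, and let $\boldsymbol\pi$ be the isotonic regression of $\boldsymbol\mu$. Both $\hat{\mathbf z}$ and $\boldsymbol\pi$ belong to the convex set $\mathcal M$ of nondecreasing vectors in $[0,1]^m$. Since $\boldsymbol\xi$ has mean zero, it suffices to bound the mean of $Z=\langle\boldsymbol\xi,\hat{\mathbf z}-\boldsymbol\pi\rangle$. Projections onto convex sets are firmly nonexpansive, so $Z\ge\|\hat{\mathbf z}-\boldsymbol\pi\|^2$.

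Let $a=m^{1/6}$ and
$$W=\sup\{\langle\boldsymbol\xi,\mathbf p-\boldsymbol\pi\rangle:\ \mathbf p\in\mathcal M,\ \|\mathbf p-\boldsymbol\pi\|\le a\}.$$
If $\|\hat{\mathbf z}-\boldsymbol\pi\|\le a$, then $Z\le W$. Otherwise convexity gives $Z\le W\|\hat{\mathbf z}-\boldsymbol\pi\|/a\le W\sqrt Z/a$. In both cases $Z\le W+W^2/a^2$.

The Euclidean $\epsilon$-covering number of $\mathcal M$ is at most $\exp(C\sqrt m/\epsilon)$ [21, Theorem 2.7.5]. By Hoeffding's inequality, $\mathbf p\mapsto\langle\boldsymbol\xi,\mathbf p\rangle$ has sub-Gaussian increments. Dudley's entropy bound [21, Corollary 2.2.5] therefore gives
$$(\mathbb E W^2)^{1/2}\le C\int_0^{2a}(\sqrt m/\epsilon)^{1/2}\,d\epsilon=O(m^{1/3}).$$
Hence $\mathbb EZ=O(m^{1/3})$. ∎

Now let $\mathbf r=\mathbf z-\hat{\mathbf z}$. Because $\hat{\mathbf z}$ is a projection onto a cone, $\langle\mathbf r,\hat{\mathbf z}\rangle=0$ and $\langle\mathbf r,\mathbf p\rangle\le0$ for every nondecreasing $\mathbf p$. Taking $\mathbf p$ constant gives $R_m=0$. Taking $\mathbf p$ to be minus the indicator of $\{1,\dots,j\}$ gives $R_j\ge0$. Also $R_j\le m$.

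At most two coefficients $c_j$ are nonzero, and each has magnitude at most $m^2$. Hence $\|\mathbf g_i\|\le G$, and the right side of (6) is at most 4.

Condition on $\mathbf v_i$, the sorted instances and their first ratings. This fixes every $R_j$. By exchangeability, $J$ remains uniform, and given $J$ the rating $z'$ has mean $\mu_J$. Thus $\tilde z_j$ has conditional mean $\mu_j$, and $c_j$ has conditional mean $R_j\delta_j$.

Multiply (5) by $R_j\ge0$ and sum over $j$. The conditional mean of $\mathbf g_i\cdot(\mathbf w-\mathbf v_i)$ is at least
$$-\sum_{j<m}R_j\delta_j-\frac{\tau m^2}2=\langle\mathbf r,\boldsymbol\mu\rangle-\frac12 ,$$
where the equality is summation by parts. By (6),
$$\overline{\mathbb E}\,\langle\mathbf r,\boldsymbol\mu\rangle\le 9/2 .$$

Since $\langle\mathbf r,\hat{\mathbf z}\rangle=0$, we have the identity
$$\|\boldsymbol\mu-\hat{\mathbf z}\|^2=\langle\mathbf z-\boldsymbol\mu,\hat{\mathbf z}-\boldsymbol\mu\rangle+\langle\mathbf r,\boldsymbol\mu\rangle .$$
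Apply Lemma 8 conditionally on $\mathbf v_i$ and the sorted instances. This gives $\overline{\mathbb E}\|\boldsymbol\mu-\hat{\mathbf z}\|^2=O(m^{1/3})$, and so $\overline{\mathbb E}\|\boldsymbol\mu-\hat{\mathbf z}\|_1=O(m^{2/3})$. As $\mathrm{TV}(\hat{\mathbf z})\le1$, taking $\boldsymbol\pi=\hat{\mathbf z}$ in Lemma 6 proves the theorem. ∎

*SQ implementation.* Run $L^2m^8$ steps, rounded up. In each step, replace $\mathbf g_i$ by an estimate of its population mean, obtained from $d$ queries of tolerance $1/(LG\sqrt d)$. The estimation error has norm at most $1/L$, so (6) still holds for the population means with a constant on the right. Output Algorithm 2 with a uniformly random iterate. The rest of the proof is unchanged.

### A.4 Proof of Theorem 3

For two instances of a task, put $\delta=\mu(\mathbf x')-\mu(\mathbf x)$ and
$$\ell_{\mathbf v}=|\delta|-\delta\,\psi\big(m^2\mathbf v\cdot(\mathbf x'-\mathbf x)\big)\ge0 .$$
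For fixed $\mathbf v$, the value $D(\mathbf v)=\overline{\mathbb E}\,\ell_{\mathbf v}$ is the same for every pair of distinct rounds, and $\mathbb ES(\mathbf v)=\overline{\mathbb E}|\delta|-D(\mathbf v)$.

We have $\ell_{\mathbf w}=0$ when $|\mathbf w\cdot(\mathbf x'-\mathbf x)|\ge m^{-2}$. Otherwise $\ell_{\mathbf w}\le|\delta|\le m^{-2}$. Thus $D(\mathbf w)\le m^{-2}$.

Symmetrization and the contraction principle [18, Theorem 4.12] give
$$\mathbb E\sup_{\|\mathbf v\|\le L}|S(\mathbf v)-\mathbb ES(\mathbf v)|\le 8Lm^2/\sqrt N\le8m^{-2}.$$
Hence $\mathbb ED(\hat{\mathbf v})\le17m^{-2}$. The same uniform bound holds for any pair of rounds with $\delta$ in place of the rating difference. Therefore $\overline{\mathbb E}\,\ell_{\hat{\mathbf v}}\le25m^{-2}$ for every pair of rounds.

In a list sorted by $\hat{\mathbf v}$, a neighboring pair with $\delta_j<0$ has $\ell_{\hat{\mathbf v}}\ge|\delta_j|$. Summing over all pairs gives
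$$\mathrm{TV}(\boldsymbol\mu)\le1+2\sum_{\text{pairs}}\ell_{\hat{\mathbf v}},$$
so $\overline{\mathbb E}\,\mathrm{TV}(\boldsymbol\mu)\le26$. For $t\ge m+2$, Algorithm 2 does not use the first two rounds, so Lemma 6 applies. Taking $\boldsymbol\pi=\boldsymbol\mu$ finishes the proof. ∎

### A.5 Proof of Proposition 4

For part 1, give every task the first $\lfloor L^2\rfloor$ basis vectors as its list. Let the corresponding coordinates of $\mathbf w$ be independent and uniform in $\{\pm1/2\}$, and let the others be zero. Let the response at score $s$ be $1/2+s$, clipped to $[0,1]$. With probability at least $1/2$, no task has yet rated the current instance. The expected error on such an instance is $1/2$.

For part 2, take $d=1$, $\mathbf w=1$ and $K=\lceil2m^{1/3}\rceil$. Draw instances independently and uniformly from $\{1/K,\dots,1\}$. For each task, draw independent fair bits $\omega_j$ and set
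$$\mu(j/K)=\frac14+\frac{j-\omega_j}{2K}.$$
These values extend to a nondecreasing 1-Lipschitz response.

The expected number of ratings at a given point is at most $2m/K$. Flipping its bit therefore changes the law of the observations by Kullback–Leibler divergence at most
$$\frac{2m}{K}\cdot\frac{(2K)^{-2}}{3/16}\le\frac13 .$$
By Pinsker's inequality, the total variation distance is below $1/2$. The expected error at that point is thus at least $1/(8K)\ge m^{-1/3}/24$. ∎

### A.6 Proof of Theorem 5

Most tasks in our construction have informative ratings. The remaining tasks have nearly flat responses, chosen to cancel the information that a query could extract from the others.

**Step 1: parameters.** Set $M=m+1$, $\kappa=1/(100M)$ and $b_l=3\kappa l\le0.03$ for $l\le M$. Let $K$ be the largest even integer with $(11\rho)^{6K}\le L$. Put $n=\rho K+1$ and $B=(11\rho)^K$.

The hypothesis implies $\ln L\ge448\rho\Lambda$, so $K\ge\ln L/(7\Lambda)$. The integer $n$ is odd, and $2K\le n\le2\rho K$. Consequently,
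$$(2en/K)^K\le B,\qquad 50M\le e^{K^2/(32n)}\le B,\qquad M^2(3/4)^n\le\frac{L^{-\rho/(30\Lambda)}}{2500}. \tag{7}$$
The last inequality uses $(3/4)^n\le L^{-\rho/(25\Lambda)}$ and $(50M)^2\le L^{\rho/(150\Lambda)}$.

**Step 2: a damped oscillation.** For odd $\lambda\in[-n,n]$, define
$$f(\lambda)=\tfrac12\cos(\pi\lambda/4)\,\cos^n\!\big(\lambda/(4n)\big).$$
Call $\lambda$ *central* if $|\lambda|<K$. When $\lambda$ is a sum of $n$ independent uniform signs, the following hold.

(a) We have $|f|\le0.36$ and $\mathbb E|f|\ge0.34$. Indeed, $|\cos(\pi\lambda/4)|=1/\sqrt2$, the last factor is at least $1-\lambda^2/(32n)$, and $\mathbb E\lambda^2=n$.

(b) At noncentral values, $|f|\le\frac12e^{-K^2/(32n)}\le\kappa$. These values have total probability at most $2e^{-K^2/(2n)}\le0.01/M$.

(c) As a function of the $n$ signs, $f$ has all Fourier coefficients at most $(3/4)^{n/2}$ in magnitude. To see this, expand $2f$ as an average of functions $e^{\mathrm i\theta\lambda}$ with $\big||\theta|-\pi/4\big|\le1/4<\pi/12$. A degree-$j$ coefficient of such a function has magnitude $|\cos\theta|^{n-j}|\sin\theta|^j\le(\sqrt3/2)^n$.

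Let $P$ be the polynomial of degree less than $K$ that agrees with $f$ at the $K$ central values. On $[-n,n]$, Lagrange's formula gives
$$|P|\le\sum_{j=0}^{K-1}\frac{(2n)^{K-1}}{2^{K-1}j!\,(K-1-j)!}\le\frac{(2n)^K}{K!}\le B .$$
Also define
$$Q(\lambda)=3B\Big(\frac1{2^KK!}\prod_{\lambda'\text{ central}}(\lambda-\lambda')\Big)^2 .$$
This polynomial has degree $2K$. It vanishes at central values and lies in $[3B,3B^3]$ at noncentral values.

**Step 3: instances and score.** A population is indexed by secrets $\mathbf s_1,\dots,\mathbf s_M\in\{\pm1\}^n$. To draw a task, first draw independent uniform $\mathbf a_1,\dots,\mathbf a_M\in\{\pm1\}^n$. Put $\lambda_l=\mathbf s_l\cdot\mathbf a_l$.

Let $\boldsymbol\phi(\mathbf a)$ list all multilinear monomials of degree at most $2K$, normalized to a unit vector. Its dimension is at most $(en/(2K))^{2K}\le B^2$. By Parseval's identity, any polynomial of degree at most $2K$ that is bounded by $H$ on the cube equals $\boldsymbol\beta\cdot\boldsymbol\phi$ for some $\|\boldsymbol\beta\|\le HB$.

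The task's list consists of the $M$ instances
$$\mathbf x_l=\frac1{\sqrt2}\Big(\mathbf e_l\otimes\boldsymbol\phi(\mathbf a_l),\ \ \frac l{M^{3/2}}\big(\boldsymbol\phi(\mathbf a_1),\dots,\boldsymbol\phi(\mathbf a_M)\big)\Big),$$
where $\mathbf e_l$ is the $l$th basis vector of $\mathbb R^M$. These instances do not depend on the secrets. They have norm at most 1 and dimension at most $2MB^2\le L$.

Represent $b_l+P(\lambda_l)$ in the first group of coordinates and $Q(\lambda_j)$ in the second. This gives a vector $\mathbf w$, depending only on the secrets, such that
$$\mathbf w\cdot\mathbf x_l=b_l+P(\lambda_l)+l\sum_{j=1}^MQ(\lambda_j),$$
$$\|\mathbf w\|^2\le8MB^4+18M^4B^8\le B^{12}\le L^2 .$$

**Step 4: responses.** Encode the rating of $\mathbf x_l$ as $\sigma_l\in\{\pm1\}$. Let $F$ be the set of indices $l$ with $\lambda_l$ noncentral.

If $F=\emptyset$, let $\sigma_l$ have mean $b_l+f(\lambda_l)=\mathbf w\cdot\mathbf x_l$. The response is then $s\mapsto(1+s)/2$, clipped to $[0,1]$.

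If $F\ne\emptyset$, draw $\boldsymbol\zeta\in\{\pm1\}^M$, as part of the task, with probability
$$2^{-M}\Big(1-\prod_{l\in F}\frac{-\zeta_lf(\lambda_l)}{\kappa}\Big).$$
This is a probability distribution by (b). Let $\sigma_l$ have mean $b_l+\kappa\zeta_l$. Consecutive means increase by between $\kappa$ and $5\kappa$, while consecutive scores increase by at least $3B-2B\ge1$. Linear interpolation gives a nondecreasing 1-Lipschitz response.

Thus every task satisfies Sect. 3 with the same $\mathbf w$.

**Step 5: cancellation.** Define
$$\nu_l=\frac{1+\sigma_lb_l}2,\qquad U_l=\mathbf 1[l\notin F]\Big(\nu_l+\frac{\sigma_lf(\lambda_l)}2\Big),\qquad V_l=U_l-\frac{\sigma_lf(\lambda_l)}2 .$$
We claim that
$$\Pr(\boldsymbol\sigma\mid\mathbf a_1,\dots,\mathbf a_M)=\prod_l\nu_l+\prod_lU_l-\prod_lV_l. \tag{8}$$
If $F=\emptyset$, then $V_l=\nu_l$ for all $l$, and both sides equal $\prod_lU_l$. If $F\ne\emptyset$, then $\prod_lU_l=0$. Averaging over $\boldsymbol\zeta$ shows that the left side is
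$$\prod_l\nu_l-\prod_{l\notin F}\nu_l\prod_{l\in F}\frac{-\sigma_lf(\lambda_l)}2=\prod_l\nu_l-\prod_lV_l .$$
This proves (8).

Call the law with uniform $\mathbf a_l$ and rating probabilities $\prod_l\nu_l$ the *null law*. Fix a function $\Psi(\mathbf a,\boldsymbol\sigma)\in[-1,1]$, and let $\Delta_\Psi$ be its population mean minus its null mean. Telescope the difference in (8):
$$\prod_lU_l-\prod_lV_l=\sum_l\Big(\prod_{j<l}U_j\Big)\frac{\sigma_lf(\lambda_l)}2\Big(\prod_{j>l}V_j\Big).$$
Each $U_j$ and $V_j$ depends only on $(\mathbf s_j,\mathbf a_j,\sigma_j)$, and its absolute values sum to at most 1 over $\sigma_j$. Hence
$$\Delta_\Psi=\sum_l\mathbb E_{\mathbf a_l}\big[\chi_l(\mathbf a_l)\,f(\mathbf s_l\cdot\mathbf a_l)\big],$$
where $|\chi_l|\le1$ and $\chi_l$ does not depend on $\mathbf s_l$.

Now draw the secrets independently and uniformly. Given the other secrets, the mean square of term $l$ is $\sum_A\hat\chi_l(A)^2\hat f(A)^2$, where $A$ ranges over subsets of $\{1,\dots,n\}$. This is at most $(3/4)^n$ by (c). Therefore
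$$\mathbb E_{\mathbf s}\,\Delta_\Psi^2\le M^2(3/4)^n. \tag{9}$$

**Step 6: the learner.** After averaging over the order of presentation, every query is a function $\Psi$ as above. So is the indicator that a fixed rule errs in round $M$.

Let the oracle return the null mean whenever that answer is valid, and the true mean otherwise. Fix the learner's random choices. Consider the run in which every answer is the null mean. Its queries and its output rule $\mathcal R_0$ do not depend on the secrets. By (7), (9) and Markov's inequality, the actual run differs from this one with probability at most
$$qM^2(3/4)^n/\alpha^2\le1/2500 .$$

Under the null law, the rating of $\mathbf x_l$ has conditional mean $b_l\le0.03$ given everything else. So $\mathcal R_0$ errs with probability at least $0.485$. By (7) and (9), its population error, averaged over the secrets, is at least $0.485-0.02$.

On the other hand, (a) and (b) show that, on average over tasks, the absolute conditional mean of $\sigma_l$ is at least
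$$\mathbb E\big[\mathbf 1[F=\emptyset]\,|f(\lambda_l)|\big]-0.03\ \ge\ 0.34-0.0036-0.03>0.3 .$$
The predictor that knows the task thus errs with probability below $0.35$.

The learner's excess error, averaged over the secrets and its random choices, therefore exceeds
$$0.485-0.02-0.0004-0.35>0.1 .$$
Some choice of secrets attains at least this average. ∎
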